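# Sharp Width and Depth Laws for the Separation Rank of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin, Verbin and Cohen bounded the separation rank of graph neural networks (GNNs) with product aggregation in terms of the *walk index* of a vertex partition. Their theorem is the main result on expressiveness in Razin's thesis. It does not determine the growth rate of the separation rank in either width or depth. We determine both rates, up to constant factors in the separation rank itself. At fixed depth, the separation rank has the order of a minimum cut in the computation tree. With input and hidden dimensions equal to $D$, this is $\Theta(D^\kappa)$, where $\kappa$ is an explicit integer close to the walk index. At fixed dimensions, over a connected graph, a depth $L$ network has separation rank $\Theta(\lambda^{RL})$. Here $\lambda$ is the spectral radius of the adjacency matrix, and $R$ is given explicitly by ranks of sets of its columns. Thus the boundary of a partition governs wide networks but not deep ones, and the two regimes can order partitions in opposite ways. We also strengthen both earlier bounds at finite network sizes, removing the admissibility condition from the lower bound.

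## 1 Background and Overview

How strongly can a GNN couple the features of a vertex set $I$ with those of the remaining vertices? Razin, Verbin and Cohen [1] made this question precise through separation rank, and their answer forms the expressiveness part of Razin's thesis [2].

Consider a depth $L$ GNN with product aggregation, input dimension $D_x$ and width $D_h$, and let $D=\min\{D_x,D_h\}$. The walk index $\mathrm{WI}$ counts walks of length $L-1$ between the boundary of the partition and the vertices read by the output layer. The theorem of [1, 2] states that, for almost all weights,

$$
\max_{\rho}\ \rho\log\Big(1+\frac{D-1}{\rho}\Big)\ \le\ \log \mathrm{sep}(f;I)\ \le\ (4\,\mathrm{WI}+1)\log D_h. \tag{1}
$$

The maximum is over the walk counts $\rho\le \mathrm{WI}$ of certain *admissible* subsets of the boundary. For vertex prediction, the $+1$ on the right is absent. To our knowledge these are the best bounds available, and recent work continues to rely on them [3].

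Equation (1) leaves two gaps. As the width grows, its two sides give different powers of the width, even when the whole boundary is admissible. As the depth grows, its left side never exceeds $D-1$, while its right side grows exponentially. The proof in [1, 2] yields the stronger lower bound $\log\binom{D+\rho-1}{\rho}$, but this grows only linearly in $L$.

We close both gaps. The width law confirms that the walk index describes wide networks, and identifies the correction that makes the description exact. The depth law shows that the upper bound in Equation (1) is exponentially loose for deep networks. It also shows that a single crossing edge can suffice for a deep network to reach a log separation rank proportional to the size of the smaller side.

Section 2 fixes notation and Section 3 describes the model. Section 4 states the results. Section 5 discusses related work and Section 6 concludes. Complete proofs are in Appendix A.

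## 2 Preliminaries

### 2.1 Notation

Let $G$ be an undirected graph on $V=[n]$ with all self-loops, and let $A$ be its adjacency matrix. For $U\subseteq V$, we write $\mathcal N(U)$ for the set of neighbors of $U$, which contains $U$, and $A_U$ for the submatrix formed by the columns in $U$. The number of length $l$ walks from $U$ to $U'$ is $\rho_l(U,U')=\mathbf 1_U^\top A^l\mathbf 1_{U'}$.

Throughout, $(I,J)$ is a partition of $V$ into non-empty sets. Its *boundary* is $C=\mathcal N(I)\cap\mathcal N(J)$.

If $G$ is connected, then $A$ is primitive. By the Perron–Frobenius theorem, its spectral radius $\lambda>1$ has a positive unit eigenvector $p$, and

$$
\lambda^{-l}A^l\to pp^\top\quad\text{as } l\to\infty. \tag{2}
$$

### 2.2 Separation Rank

Let $X=(x^{(v)})_{v\in V}$ collect the vertex features $x^{(v)}\in\mathbb R^{D_x}$. The *separation rank* $\mathrm{sep}(f;I)$ of a function $f$ [4] is the least $r$ for which one can write

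$$
f(X)=\sum_{i=1}^r g_i(X_I)\,\bar g_i(X_J).
$$

## 3 Graph Neural Networks

We use the architecture of [1, 2]. Its weights $\theta$ are $W^{(1)}\in\mathbb R^{D_h\times D_x}$, $W^{(2)},\dots,W^{(L)}\in\mathbb R^{D_h\times D_h}$ and $W^{(o)}\in\mathbb R^{1\times D_h}$. With $\odot$ denoting the entrywise product,

$$
h^{(0,v)}=x^{(v)},\qquad h^{(l,v)}=\bigodot_{j\in\mathcal N(v)}W^{(l)}h^{(l-1,j)},\qquad f_\theta(X)=W^{(o)}\bigodot_{v\in T}h^{(L,v)}.
$$

The target set is $T=V$ for graph prediction and $T=\{t\}$ for prediction at a vertex $t$. We treat the two cases together, and assume $L\ge2$ and $D\ge2$. Define

$$
\mathrm{WI}=\rho_{L-1}(C,T),\qquad P=\rho_L(V,T),\qquad \mathrm{sep}^*(I)=\max_\theta\ \mathrm{sep}(f_\theta;I).
$$

Here $P$ is the degree of $f_\theta$ in $X$. The maximum $\mathrm{sep}^*(I)$ is attained outside a set of weights of Lebesgue measure zero (Lemma 1). Upper bounds on it therefore hold for all weights, and lower bounds hold for almost all weights.

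Unrolling the network gives its *computation tree*. The root is at level $L$. For $0\le l<L$, the nodes at level $l$ are the walks $(v_L,\dots,v_l)$ with $v_L\in T$, and such a node has *label* $v_l$. All nodes at level $L-1$ are children of the root. The parent of any lower node is obtained by deleting the last vertex of its walk.

At level $l<L$ there are $\rho_{L-l}(\{v\},T)$ nodes with label $v$. In particular, there are $P$ leaves. We call a leaf an $I$-leaf or a $J$-leaf according to its label.

## 4 Theoretical Analysis: Separation Rank of Wide and Deep Networks

### 4.1 Overview and Implications

Each regime is governed by an integer. The first comes from letting the two sides spread through the graph and cancel wherever they meet.

**Definition 1.** Let $I_0=I$ and $J_0=J$. For $l=1,\dots,L-1$, let

$$
C_l=\mathcal N(I_{l-1})\cap\mathcal N(J_{l-1}),\qquad I_l=\mathcal N(I_{l-1})\setminus C_l,\qquad J_l=\mathcal N(J_{l-1})\setminus C_l.
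$$

Let $\chi=1$ if $\mathcal N(T)$ meets both $I_{L-1}$ and $J_{L-1}$, and $\chi=0$ otherwise. The *width exponent* of the partition is

$$
\kappa=\chi+\sum_{l=1}^{L-1}\rho_{L-l}(C_l,T).
$$

Since $C_1=C$, the first term of the sum is the walk index.

**Definition 2.** The *depth exponent* of the partition is $R=\min\{R_I,R_J\}$, where

$$
R_U=\min_{S\subseteq U}\Big[(D_h-1)\operatorname{rank}A_S+(D_x-1)\,|U\setminus S|\Big].
$$

If $D_x\ge D_h$, then $R=(D_h-1)\min\{\operatorname{rank}A_I,\operatorname{rank}A_J\}$. If $A$ is invertible, then $R=(D-1)\min\{|I|,|J|\}$.

**Theorem 1 (informally stated).** *Fix a connected graph and a partition. For almost all weights:*

$$
\begin{aligned}
&\text{(any width and depth)} && \log\mathrm{sep}(f_\theta;I)=\Theta\Big(\log\tbinom{D+\mathrm{WI}-1}{\mathrm{WI}}\Big),\\
&\text{($L$ fixed, $D_x=D_h\to\infty$)} && \mathrm{sep}(f_\theta;I)=\Theta(D^{\kappa}),\\
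&\text{($D_x,D_h$ fixed, $L\to\infty$)} && \mathrm{sep}(f_\theta;I)=\Theta(\lambda^{RL})=\Theta(\mathrm{WI}^{R}).
\end{aligned}
$$

For wide networks the walk index is, nearly, the exponent. For deep networks it is the base. Since the walk indices of all partitions are $\Theta(\lambda^L)$, the growth rates of deep networks differ only through $R$.

**The two regimes can disagree.** Consider graph prediction over a path on an even number $n\ge6$ of vertices, with $D_x=D_h=D$. Compare the half $I=\{1,\dots,n/2\}$ with the singleton $I'=\{n/2\}$. The boundary of $I'$ strictly contains that of $I$, so $I'$ has the larger walk index at every depth.

The columns of $A_I$ are independent, because column $j$ has its last non-zero entry in row $j+1$. By symmetry, so are the columns of the other half. Definitions 1 and 2 then give the following separation ranks.

| | Half $I$ | Singleton $I'$ |
|---|---|---|
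| $L=2$, $D\to\infty$ | $\Theta(D^7)$ | $\Theta(D^9)$ |
| $D$ fixed, $L\to\infty$ | $\Theta(\lambda^{(D-1)Ln/2})$ | $\Theta(\lambda^{(D-1)L})$ |

At large depth, the partition with the smaller walk index has the exponentially larger separation rank. This is consistent with Equation (1). It shows, however, that the walk index cannot in general be used to compare partitions for deep networks.

### 4.2 Formal Presentation

**Definition 3.** A *separator* is a set $Z$ of nodes of the computation tree that meets every path from an $I$-leaf to a $J$-leaf. Its *weight* is $D_x^{a}D_h^{b}$, where $a$ is the number of leaves in $Z$ and $b=|Z|-a$. The least weight of a separator is denoted $\mathrm{MC}$.

**Proposition 1.** *The least cardinality of a separator is $\kappa$, and $D^\kappa\le\mathrm{MC}\le D_h^\kappa$. Moreover,*

$$
\mathrm{WI}\le\kappa\le\tfrac43\,\mathrm{WI}+1,
$$

*where the $+1$ may be dropped for vertex prediction.*

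*Proof sketch (proof in Appendix A.2).* The nodes counted in Definition 1 form a separator, and they lie on disjoint paths between the two sides. The upper bound comes from another separator, which cuts the boundary at every other level. ∎

Our first theorem applies at finite sizes.

**Theorem 2.** *For every graph and partition,*

$$
\binom{D+\mathrm{WI}-1}{\mathrm{WI}}\ \le\ \mathrm{sep}^*(I)\ \le\ \min\big\{\mathrm{MC},\ (1+P)^{R}\big\}.
$$

*If $G$ is connected, there is also a constant $K$, depending only on $G$, such that $\mathrm{sep}^*(I)\le\binom{D+\mathrm{WI}-1}{\mathrm{WI}}^{K}$ for all $L$, $D_x$ and $D_h$.*

*Proof sketch (proof in Appendix A.3).* For the lower bound, we make the network a product of $\mathrm{WI}$ factors of the form $\sum_d a_d^{i}b_d^{j}$. Sorting these factors by $j/i$ exposes a large triangular submatrix of the coefficient matrix. The upper bounds follow from cutting the tree and from counting monomials. ∎

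Theorem 2 implies both sides of Equation (1). Its lower bound uses the whole boundary, whether or not it is admissible. By Proposition 1, its first upper bound replaces the factor $4$ with $4/3$.

The next two theorems show that each of the two upper bounds is tight in its own regime.

**Theorem 3 (width law).** *For every graph and partition,*

$$
\Big(1-\frac{\log 2P}{\log D}\Big)\log\mathrm{MC}\ \le\ \log\mathrm{sep}^*(I)\ \le\ \log \mathrm{MC},
$$

*and*

$$
(2P)^{-P}\,\mathrm{MC}\ \le\ \mathrm{sep}^*(I)\ \le\ \mathrm{MC}.
$$

*In particular, for fixed $G$ and $L$ we have $\mathrm{sep}^*(I)=\Theta(D_h^\kappa)$, uniformly over $D_x\ge D_h$.*

*Proof sketch (proof in Appendix A.4).* A tree with unshared weights and inputs can carry one bit along each path of a maximum flow. The obstacle is that a GNN reuses both its weights and its inputs. We give each tree node its own block of channels. The multilinear part of the resulting polynomial is then a positive multiple of the unshared network. ∎

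**Theorem 4 (depth law).** *Let $G$ be connected. There are constants $c,c'>0$, depending only on $G$, $D_x$ and $D_h$, such that for all $L\ge2$,*

$$
c\,\lambda^{RL}\ \le\ \mathrm{sep}^*(I)\ \le\ c'\,\lambda^{RL}.
$$

*Proof sketch (proof in Appendix A.5).* The upper bound follows from Theorem 2. The lower bound has three steps.

1. By matroid union, each side can move the normalized embeddings in at least $R$ independent directions.
2. Some network of bounded depth couples $R$ of these directions: a weighted sum $\Phi$ of its log outputs has a mixed Hessian of rank at least $R$. Otherwise, appending layers would raise a rank that was already maximal.
3. The remaining layers can compute $\exp(N\Phi_L)$, with $N=\Theta(\lambda^L)$ and $\Phi_L\to\Phi$. On $\Omega(N^R)$ suitable complex points, this function gives a matrix that is diagonally dominant after rescaling. ∎

## 5 Related Work

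**Separation rank of neural networks.** The model, the walk index and the tree representation are due to [1, 2]. So is the device of collapsing the embeddings to one channel and letting later layers take powers, which we use twice. Levine et al. [5] found a transition between two depth regimes in self-attention networks. Their use of monomial counting to limit deep networks is the idea behind our bound $(1+P)^R$. Our contribution in that regime is the exact, graph-dependent exponent and the matching lower bound.

**Cuts in tensor networks.** Cui et al. [6] related ranks of tensor networks to minimum cuts, and attained the cut by routing along paths when the dimensions are powers of a common base. Levine et al. [7] brought these arguments to convolutional networks. Our cut bound and routing step follow these works. When a tensor is repeated, the rank can fall below the cut [8], although Hastings [9] proved asymptotic equality for a repeated generic tensor. His setting differs from ours, in which the aggregation tensors are fixed and the inputs are also repeated. We handle both kinds of repetition by a form of polarization.

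**Mixed derivatives and Hadamard products.** Di Giovanni et al. [10] bound the magnitude of mixed second derivatives of GNNs to study over-squashing. The rank of the mixed Hessian is a classical tool for communication lower bounds [11] (see also [12]). Our Lemma 4 is modeled on peak sections in complex geometry [13]. Lemma 2 is related to work on the dimensions and matroids of Hadamard products of linear spaces [14, 15].

## 6 Conclusion

For GNNs with product aggregation, we determined the order of the separation rank in width for every graph, and in depth for every connected graph. The first is set by a cut in the computation tree. The second is set by the spectral radius and column ranks of the adjacency matrix.

Several questions remain. The constant $c$ in Theorem 4 is not explicit, so we do not locate the depth at which that law takes over. When width and depth grow together outside the range where Theorem 3 is sharp, we determine $\log\mathrm{sep}^*(I)$ only up to a factor depending on the graph. We have not treated the directed graphs and multiple edge types to which [1, 2] extend Equation (1). Finally, our results concern exact separation rank, and their approximate counterparts may behave differently.

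## References

[1] N. Razin, T. Verbin, N. Cohen. On the ability of graph neural networks to model interactions between vertices. NeurIPS, 2023. arXiv:2211.16494.

[2] N. Razin. *Understanding Deep Learning via Notions of Rank.* PhD thesis, Tel Aviv University, 2024. arXiv:2408.02111.

[3] F. Heidari, G. Rabusseau. TN-SHAP-G: Graph-structured tensor network surrogates for Shapley values and interactions. arXiv:2606.01540, 2026.

[4] G. Beylkin, M. J. Mohlenkamp. Numerical operator calculus in higher dimensions. PNAS, 2002.

[5] Y. Levine, N. Wies, O. Sharir, H. Bata, A. Shashua. The depth-to-width interplay in self-attention. arXiv:2006.12467, 2020.

[6] S. X. Cui, M. H. Freedman, O. Sattath, R. Stong, G. Minton. Quantum max-flow/min-cut. arXiv:1508.04644, 2015.

[7] Y. Levine, D. Yakira, N. Cohen, A. Shashua. Deep learning and quantum entanglement: Fundamental connections with implications to network design. ICLR, 2018. arXiv:1704.01552.

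[8] F. Gesmundo, J. M. Landsberg, M. Walter. Matrix product states and the quantum max-flow/min-cut conjectures. arXiv:1801.09106, 2018.

[9] M. B. Hastings. The asymptotics of quantum max-flow min-cut. arXiv:1603.03717, 2016.

[10] F. Di Giovanni, T. K. Rusch, M. M. Bronstein, A. Deac, M. Lackenby, S. Mishra, P. Veličković. How does over-squashing affect the power of GNNs? arXiv:2306.03589, 2023.

[11] H. Abelson. Lower bounds on information transfer in distributed computations. Journal of the ACM, 1980.

[12] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.

[13] G. Tian. On a set of polarized Kähler metrics on algebraic manifolds. Journal of Differential Geometry, 1990.

[14] C. Bocci, E. Carlini, J. Kileel. Hadamard products of linear spaces. arXiv:1504.04301, 2015.

[15] D. I. Bernstein. Generic symmetry-forced infinitesimal rigidity: translations and rotations. arXiv:2003.10529, 2020.

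[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

## Appendix A: Deferred Proofs

### A.1 Useful Facts

The *coefficient matrix* of a polynomial $f(X_I,X_J)$ has rows indexed by monomials in $X_I$ and columns indexed by monomials in $X_J$.

**Lemma 1.** *The separation rank of a polynomial equals the rank of its coefficient matrix. Consequently:*

1. *Every matrix of values $[f(X_I^i,X_J^j)]_{i,j}$, at real or complex points, has rank at most $\mathrm{sep}(f;I)$.*
2. *Polynomial substitutions made separately on the two sides do not increase separation rank.*
3. *Multiplication by a non-zero polynomial in the variables of one side preserves separation rank.*
4. *$\mathrm{sep}(f_\theta;I)=\mathrm{sep}^*(I)$ for almost all $\theta$.*

*Proof.* Let the coefficient matrix have rank $r$. A rank factorization writes $f$ as a sum of $r$ separable polynomials. Conversely, monomials are linearly independent functions, so the functions $f(\cdot,X_J)$ span a space of dimension $r$. Hence fewer than $r$ summands cannot suffice.

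Items 1 and 2 follow from the polynomial decomposition. Item 3 holds because the multiplication is an injective linear map on the polynomials of that side. For item 4, some minor of order $\mathrm{sep}^*(I)$ is a non-zero polynomial in $\theta$, and its zero set has measure zero. ∎

For a tree node $\sigma$, let $\mathrm{pa}(\sigma)$, $l(\sigma)$ and $v(\sigma)$ be its parent, level and label. Expanding all matrix products in the network gives

$$
f_\theta(X)=\sum_{e}W^{(o)}_{e(\mathrm{root})}\prod_{\sigma\ne\mathrm{root}}W^{(l(\sigma)+1)}_{e(\mathrm{pa}(\sigma)),\,e(\sigma)}\prod_{\sigma\text{ leaf}}x^{(v(\sigma))}_{e(\sigma)}. \tag{3}
$$

Here $e$ ranges over assignments of an index in $[D_x]$ to each leaf and an index in $[D_h]$ to each other node.

We use two classical theorems, both found in [16].

- **Max-flow min-cut with node capacities.** Let the nodes of a graph have non-negative integer capacities. Consider collections of paths between two given node sets, repetitions allowed, that use each node at most as often as its capacity. The largest size of such a collection equals the least total capacity of a node set meeting all paths between the two sets.
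- **Matroid union.** For a finite family $E$ of vectors, the largest size of a union of $q$ linearly independent subfamilies is $\min_{Y\subseteq E}\big(|E\setminus Y|+q\operatorname{rank}Y\big)$.

### A.2 Proof of Proposition 1

Let $Z^*$ consist of the nodes at levels $l\in[L-1]$ with label in $C_l$, together with the root if $\chi=1$. It has $\kappa$ nodes, none of them leaves.

The children of a non-root node labeled $v$ have exactly the labels in $\mathcal N(v)$. By induction on $l<L$, a node at level $l$ has a descending path to an $I$-leaf that avoids $Z^*$, endpoints included, if and only if its label is in $I_l$. The same holds for $J$. Note also that $I_l\cap J_l=\emptyset$.

Suppose a path from an $I$-leaf to a $J$-leaf avoids $Z^*$, and consider its highest node. If this node is not the root, its label lies in $I_l\cap J_l$, which is impossible. If it is the root, then $\chi=1$ and the root lies in $Z^*$, a contradiction. Hence $Z^*$ is a separator.

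Each $\sigma\in Z^*$ at level $l$ has one child labeled in $I_{l-1}$ and another labeled in $J_{l-1}$. So $\sigma$ is the highest node of a path from an $I$-leaf to a $J$-leaf that contains no other node of $Z^*$. Moving upward from any node of this path, the first node of $Z^*$ encountered is $\sigma$. These $\kappa$ paths are therefore disjoint, and every separator has at least $\kappa$ nodes. It follows that $D^\kappa\le\mathrm{MC}\le D_h^\kappa$.

The inequality $\mathrm{WI}\le\kappa$ is immediate from Definition 1. For the upper bound, take all nodes at odd levels with label in $C$. For graph prediction, add the root. For vertex prediction, label the root by $t$ and treat it like any other node.

Consider a path from an $I$-leaf to a $J$-leaf, all of whose nodes are labeled. It contains an edge whose two labels lie on opposite sides. Both labels are in $C$, and one endpoint has odd level. Hence the chosen set is a separator.

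Every vertex of $C$ has at least two neighbors in $C$, namely itself and a vertex across the partition. Therefore

$$
\rho_{m+1}(C,T)=\sum_{u\in V}|\mathcal N(u)\cap C|\,\rho_m(\{u\},T)\ge2\rho_m(C,T).
$$

This gives $\sum_{l\le L\text{ odd}}\rho_{L-l}(C,T)\le \mathrm{WI}\sum_{i\ge0}4^{-i}=\frac43\mathrm{WI}$. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Lower Bound

Give every vertex of $I$ the feature $a\in\mathbb R^D$ and every vertex of $J$ the feature $b\in\mathbb R^D$, padded with zeros. Let $W^{(1)}$ be a zero-padded identity, and let the first row of $W^{(2)}$ consist of ones. Let all later layers be identities, and let $W^{(o)}$ read the first channel. The output is

$$
\prod_{v\in V}\Big(\sum_{d=1}^D a_d^{|\mathcal N(v)\cap I|}\,b_d^{|\mathcal N(v)\cap J|}\Big)^{\rho_{L-1}(\{v\},T)}.
$$

Each factor with $v\notin C$ is a non-zero polynomial in the variables of one side, so Lemma 1 allows us to discard it. With $M=\mathrm{WI}$, what remains is

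$$
g(a,b)=\prod_{k=1}^{M}\sum_{d=1}^D a_d^{i_k}b_d^{j_k},\qquad i_k,j_k\ge1.
$$

If $M=0$, then $g=1$ and the bound holds. Otherwise, order the factors so that $j_k/i_k$ is non-decreasing. Let $\alpha_m=\sum_{k\le m}i_k$ and $\beta_m=\sum_{k\le m}j_k$. Both sequences are strictly increasing. We claim that for every $E\subseteq[M]$,

$$
\sum_{k\in E}i_k=\alpha_m\quad\Longrightarrow\quad\sum_{k\in E}j_k\ge\beta_m. \tag{4}
$$

This is trivial for $m=0$. For $m\ge1$, put $\gamma=j_m/i_m$. The numbers $j_k-\gamma i_k$ are non-positive for $k\le m$ and non-negative for $k>m$. Their sum over $E$ is thus at least their sum over $[m]$, which proves Equation (4).

There are $\binom{D+M-1}{M}$ integer sequences $\mu$ with $0=\mu_0\le\mu_1\le\dots\le\mu_D=M$. To each we assign the monomials

$$
a^{[\mu]}=\prod_d a_d^{\alpha_{\mu_d}-\alpha_{\mu_{d-1}}},\qquad b^{[\mu]}=\prod_d b_d^{\beta_{\mu_d}-\beta_{\mu_{d-1}}}.
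$$

Each of the two monomials determines $\mu$. The coefficient of $a^{[\mu]}b^{[\nu]}$ in $g$ counts the ways to obtain this monomial by choosing an index $d$ in every factor. It is positive for $\nu=\mu$, since we may choose $d$ in the factors $\mu_{d-1}<k\le\mu_d$.

Conversely, suppose that some choice yields $a^{[\mu]}b^{[\nu]}$. Let $E_d$ be the set of factors whose chosen index is at most $d$. Then $\sum_{E_d}i_k=\alpha_{\mu_d}$ and $\sum_{E_d}j_k=\beta_{\nu_d}$. Equation (4) gives $\nu_d\ge\mu_d$ for every $d$.

In lexicographic order, this submatrix of the coefficient matrix is therefore triangular with a positive diagonal. The lower bound follows from Lemma 1.

#### A.3.2 Upper Bound via Separators

Let $Z$ be a separator, and fix the values of $e$ on $Z$ in Equation (3). The remaining sum factors over the components of the tree with $Z$ removed, apart from constants and one feature coordinate for each leaf in $Z$. No component has leaves from both sides, so this sum is separable. The number of ways to fix $e$ on $Z$ is the weight of $Z$. Hence $\mathrm{sep}^*(I)\le\mathrm{MC}$.

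#### A.3.3 Upper Bound via Monomials

Let $y^{(j)}=W^{(1)}x^{(j)}$ and $m_j=\rho_L(\{j\},T)\le P$. The output is a polynomial in the first-layer embeddings, homogeneous of degree $\rho_{L-1}(\{v\},T)$ in $h^{(1,v)}$. It is thus a linear combination of terms

$$
\prod_{v,d}\big(h^{(1,v)}_d\big)^{Q_{vd}}=\prod_{j,d}\big(y^{(j)}_d\big)^{(AQ)_{jd}},\qquad Q\in\mathbb Z_{\ge0}^{n\times D_h},
$$

in which row $j$ of $AQ$ sums to $m_j$.

Fix $S\subseteq I$, and let $B\subseteq S$ index a basis for the columns of $A_S$. Since $A$ is symmetric, the rows of $AQ$ indexed by $B$ determine those indexed by $S$. Group the terms according to the rows indexed by $B$.

Each group is a function of $X_S$ times a polynomial in $X_{V\setminus S}$ that is homogeneous of degree $m_j$ in each $x^{(j)}$, $j\notin S$. Expanding that polynomial in monomials of $X_{I\setminus S}$ gives

$$
\mathrm{sep}^*(I)\le\prod_{j\in B}\binom{D_h-1+m_j}{m_j}\prod_{j\in I\setminus S}\binom{D_x-1+m_j}{m_j}. \tag{5}
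$$

Using $\binom{d+m}{m}\le(1+m)^d$ and minimizing over $S$, we obtain $\mathrm{sep}^*(I)\le(1+P)^{R_I}$. The same argument applies to $J$.

#### A.3.4 Uniform Upper Bound

Let $G$ be connected. If $\mathrm{WI}=0$, then $T$ is a single vertex, so $\kappa=0$ and $\mathrm{sep}^*(I)=1$.

By Equation (2), the ratio $P/\mathrm{WI}$ has a finite limit as $L\to\infty$. There are finitely many partitions and targets. Hence some integer $K_0$, depending only on $G$, satisfies $P\le K_0\mathrm{WI}$ whenever $\mathrm{WI}>0$.

Apply Equation (5) with $S=\emptyset$ if $D=D_x$, and with $S=I$ otherwise. This gives

$$
\mathrm{sep}^*(I)\le\binom{D-1+K_0\mathrm{WI}}{K_0\mathrm{WI}}^{n}\le\binom{D-1+\mathrm{WI}}{\mathrm{WI}}^{nK_0}.
$$

The last step holds because every multiset of size $K_0\mathrm{WI}$ is a sum of $K_0$ multisets of size $\mathrm{WI}$. ∎

### A.4 Proof of Theorem 3

The upper bounds are part of Theorem 2. Put $\eta=\log(2P)/\log D$. The set of all leaves is a separator, so $\mathrm{MC}\le D_x^P$ and $\kappa\le P$. With Proposition 1, this gives $\mathrm{MC}\le D^P$, and hence $\mathrm{MC}^\eta\le(2P)^P$. Both lower bounds thus follow from

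$$
\mathrm{sep}^*(I)\ge\mathrm{MC}^{1-\eta}.
$$

If $D\le2P$, this holds because $\mathrm{sep}^*(I)\ge1$. Assume from now on that $D>2P$.

**Routing.** Give each leaf the capacity $\lfloor\log_2(D_x/P)\rfloor$, and each other node the capacity $\lfloor\log_2(D_h/P)\rfloor$. These capacities are at least $(1-\eta)\log_2D_x$ and $(1-\eta)\log_2D_h$, respectively. By max-flow min-cut, there is a collection $\Pi$ of paths from $I$-leaves to $J$-leaves that respects the capacities and satisfies $2^{|\Pi|}\ge\mathrm{MC}^{1-\eta}$. Repeated paths are regarded as distinct members of $\Pi$.

Let $\Pi_\sigma$ consist of the paths through $\sigma$, and let $\Omega_\sigma=\{0,1\}^{\Pi_\sigma}$. For $\sigma\ne\mathrm{root}$, define a matrix $M_\sigma$ indexed by $\Omega_{\mathrm{pa}(\sigma)}\times\Omega_\sigma$. Its entry is $1$ if the two strings agree on $\Pi_{\mathrm{pa}(\sigma)}\cap\Pi_\sigma$, and $0$ otherwise.

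Give each leaf $\sigma$ its own vector of variables $z_\sigma\in\mathbb R^{\Omega_\sigma}$, and set

$$
F=\sum_{(e_\sigma\in\Omega_\sigma)_\sigma}\ \prod_{\sigma\ne\mathrm{root}}M_\sigma[e_{\mathrm{pa}(\sigma)},e_\sigma]\prod_{\sigma\text{ leaf}}z_\sigma[e_\sigma]
=\sum_{\omega\in\{0,1\}^\Pi}\ \prod_{\sigma\text{ leaf}}z_\sigma[\omega|_{\Pi_\sigma}].
$$

The second equality holds because the matrices force the bit of each path to be constant along that path. Every path has one end on each side. So $\omega$ is determined by the $I$-part of its monomial, and also by the $J$-part. The coefficient matrix of $F$ therefore has rank $2^{|\Pi|}$.

**Embedding into the GNN.** Each level has at most $P$ nodes. By the choice of capacities, we can give each node $\sigma$ a block of $|\Omega_\sigma|$ channels, with the blocks of each level disjoint. Choose the weights and inputs as follows, setting all unspecified entries to zero.

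- For each $\sigma$ at level $l-1$, the block $(\mathrm{pa}(\sigma),\sigma)$ of $W^{(l)}$ is $M_\sigma$.
- $W^{(o)}$ has ones on the block of the root.
- For each leaf $\sigma$, the vector $x^{(v(\sigma))}$ holds $z_\sigma$ in the block of $\sigma$.

In a non-zero term of Equation (3), each index $e(\sigma)$ lies in the block of some node $\pi(\sigma)$ of the same level. The map $\pi$ satisfies $\pi(\mathrm{pa}(\sigma))=\mathrm{pa}(\pi(\sigma))$ and preserves the labels of leaves. The term has degree $|\pi^{-1}(\tau)|$ in $z_\tau$, for each leaf $\tau$.

Consider the part of $f_\theta$ that has degree exactly one in every $z_\tau$. It comes from the maps $\pi$ that are bijective on leaves. Every node has a leaf below it or is itself a leaf, so such a map is surjective. It is therefore an automorphism of the tree.

For each such automorphism, the corresponding terms sum to $F$, by relabeling the summation indices. The identity is one such automorphism. Hence this part of $f_\theta$ is a positive integer multiple of $F$.

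Its coefficient matrix is a submatrix of that of $f_\theta$, because the degree conditions restrict the rows and the columns separately. Thus $\mathrm{sep}^*(I)\ge2^{|\Pi|}\ge\mathrm{MC}^{1-\eta}$. ∎

### A.5 Proof of Theorem 4

Since $P\le n\lambda^L$, the upper bound follows from Theorem 2.

For the lower bound, let $q=D_h-1$ and $k=D_x-1$, and number the hidden channels $0,\dots,q$. Call $v$ and $v'$ *twins* if $\mathcal N(v)=\mathcal N(v')$. Twins have identical embeddings at every layer $l\ge1$.

#### A.5.1 Each Side Controls at Least $R$ Directions

**Lemma 2.** *Fix $l\ge1$, and define the normalized embeddings $\xi_v=\big(h^{(l,v)}_d/h^{(l,v)}_0\big)_{d\in[q]}$. For all $(X,W^{(1)},\dots,W^{(l)})$ outside the zero set of a non-zero polynomial:*

1. *All $\xi_v$ are defined.*
2. *$\xi_v\ne\xi_{v'}$ unless $v$ and $v'$ are twins.*
3. *The Jacobians of $\xi=(\xi_v)_{v\in V}$ with respect to $X_I$ and $X_J$ have ranks at least $R_I$ and $R_J$, respectively.*

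*Proof.* There are finitely many requirements, and each follows from the non-vanishing of a rational function. It therefore suffices to satisfy each requirement at some point.

Choose affine functions $\ell_1,\dots,\ell_q$ on $\mathbb R^k$ in general position. This means that any $k$ or fewer of them have independent linear parts, and no $k+1$ of them have a common zero. Take $x^{(j)}=(1,u_j)$, and let $W^{(1)}$ send $(1,u)$ to $(1,\ell_1(u),\dots,\ell_q(u))$. Let the other layers be identities. Then $h_0^{(l,v)}=1$, which gives item 1, and

$$
\xi_{v,d}=\prod_{j\in V}\ell_d(u_j)^{(A^l)_{vj}}.
$$

Since $A$ is symmetric, $\ker A^l=\ker A$. So the columns of $A^l$ satisfy exactly the same linear relations as those of $A$. In particular, non-twins $v,v'$ have different rows in $A^l$, and $\xi_{v,1}$ and $\xi_{v',1}$ are different polynomials. This gives item 2.

For item 3, apply matroid union to the family consisting of $k$ copies of each column of $A_I$. The minimum may be restricted to sets $Y$ that contain all copies of a column or none of them, so it equals $R_I$. Making the independent subfamilies disjoint, we obtain $B_1,\dots,B_q\subseteq I$ such that:

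- each $B_d$ indexes independent columns of $A$;
- each set $E_j=\{d:j\in B_d\}$ has at most $k$ elements;
- $\sum_d|B_d|=R_I$.

For $j\in I$, general position provides a point $u_j^0$ at which $\ell_d$ vanishes exactly for $d\in E_j$. It also provides directions $\tau_{j,d}$, for $d\in E_j$, such that $\partial_{\tau_{j,d}}\ell_{d'}=\delta_{dd'}$ for all $d'\in E_j$. Put

$$
u_j=u_j^0+\varepsilon\sum_{d\in E_j}\tau_{j,d}.
$$

Then $\ell_d(u_j)=\varepsilon$ for $d\in E_j$, while the other values $\ell_d(u_j)$ have non-zero limits as $\varepsilon\to0$. For $j\in J$, fix any $u_j$ at which no $\ell_d$ vanishes.

The derivative of $\log|\xi_{v,d'}|$ with respect to $u_j$, in the direction $\varepsilon\tau_{j,d}$, is

$$
(A^l)_{vj}\,\frac{\varepsilon\,\partial_{\tau_{j,d}}\ell_{d'}}{\ell_{d'}(u_j)}\ \longrightarrow\ (A^l)_{vj}\,\delta_{dd'}\qquad(\varepsilon\to0).
$$

The $R_I$ limit vectors, one for each pair $(j,d)$ with $j\in B_d$, are linearly independent. Hence the Jacobian with respect to $X_I$ has rank at least $R_I$ for small $\varepsilon\ne0$. The argument for $J$ is the same. ∎

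#### A.5.2 A Network of Bounded Depth Couples These Directions

Given a depth $l$, weights $W^{(1)},\dots,W^{(l)}$ and a vector $w\in\mathbb R^{D_h}$, define

$$
\varphi_v=\langle w,h^{(l,v)}\rangle,\qquad \Phi=\sum_{v\in V}p_v\log|\varphi_v|,\qquad H=\frac{\partial^2\Phi}{\partial X_I\,\partial X_J}.
$$

We consider only inputs at which all $\varphi_v$ are non-zero.

**Lemma 3.** *For some depth, weights, vector $w$ and input $X$, we have $\operatorname{rank}H\ge R$.*

*Proof.* Let $r$ be the largest rank of $H$ over all these choices, including the choice of depth. Suppose that $r<R$, and fix a depth $l$ at which $r$ is attained. The entries of $H$ are rational functions of the input, the weights and $w$. We may therefore choose a point at which $\operatorname{rank}H=r$ and the conclusions of Lemma 2 hold. All derivatives below are evaluated at this input.

The left kernel of $H$ has codimension $r$. The kernel of the Jacobian of $\xi$ with respect to $X_I$ has codimension greater than $r$. So there is a direction $\alpha$ in $X_I$ with $\alpha^\top H=0$ and $\partial_\alpha\xi\ne0$. Likewise, there is a direction $\beta$ in $X_J$ with $H\beta=0$ and $\partial_\beta\xi\ne0$. We will append layers that couple $\alpha$ and $\beta$.

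*Step 1: a channel that detects both directions.* Let $\hat h_v=h^{(l,v)}/\varphi_v$. Each $\xi_v$ is obtained from $\hat h_v$ by the same smooth map. Hence the $\hat h_v$ differ between non-twins, and neither $\partial_\alpha\hat h$ nor $\partial_\beta\hat h$ is zero.

Choose $w'$ outside finitely many hyperplanes, so that the scalars $g_v=\langle w',\hat h_v\rangle$ have these same three properties. For small real $\gamma$, let $\zeta_v=\log(1+\gamma g_v)$. Then

$$
\langle p,\partial_\alpha\zeta\rangle=\gamma\sum_{v\in V}\frac{p_v\,\partial_\alpha g_v}{1+\gamma g_v}.
$$

Group the sum by twin classes. The functions $\gamma\mapsto1/(1+\gamma g)$ are linearly independent for distinct values $g$. The coefficient of a class is its common value of $\partial_\alpha g_v$ times a positive number, and at least one such coefficient is non-zero. So the displayed rational function of $\gamma$ is not identically zero.

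The same holds for $\beta$. Fix a small $\gamma$ for which all $1+\gamma g_v$ are positive and

$$
a:=\langle p,\partial_\alpha\zeta\rangle\ne0,\qquad b:=\langle p,\partial_\beta\zeta\rangle\ne0.
$$

*Step 2: mixing.* For $m\ge1$, let $E_v=\exp\big((A^m\zeta)_v\big)>0$. By Equation (2), as $m\to\infty$,

$$
\frac{\partial_\alpha\partial_\beta E_v}{E_v}=(A^m\partial_\alpha\zeta)_v\,(A^m\partial_\beta\zeta)_v+(A^m\partial_\alpha\partial_\beta\zeta)_v=\lambda^{2m}\big(p_v^2\,ab+o(1)\big).
$$

Fix $m$ so large that all these numbers have the sign of $ab$. The mixed Hessian $H'$ of $\sum_vp_vE_v$ then satisfies $\alpha^\top H'\beta\ne0$.

*Step 3: raising the rank.* Append $m$ layers. In the first, row $0$ is $w$, row $1$ is $w+\gamma w'$, and the other rows are zero. The remaining $m-1$ layers are identities. Replace $w$ by $(1,\varepsilon,0,\dots,0)$. The new value of $\varphi_v$ is

$$
(1+\varepsilon E_v)\prod_{j\in V}\varphi_j^{(A^m)_{vj}},
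$$

which is non-zero for small $\varepsilon$. Since $p^\top A^m=\lambda^mp^\top$, the new $\Phi$ is $\lambda^m\Phi+\sum_vp_v\log(1+\varepsilon E_v)$. Its mixed Hessian is

$$
H_\varepsilon=\lambda^mH+\varepsilon H'+O(\varepsilon^2).
$$

Choose matrices $U$ and $U'$, with $r$ columns each, such that $U^\top(\lambda^mH)U'$ is the identity. These matrices are empty if $r=0$. Using $\alpha^\top H=0$ and $H\beta=0$, we get

$$
\det\Big([U\ \alpha]^\top H_\varepsilon\,[U'\ \beta]\Big)=\varepsilon\,\alpha^\top H'\beta+O(\varepsilon^2).
$$

For small $\varepsilon\ne0$ this is non-zero. Hence $\operatorname{rank}H_\varepsilon>r$, contradicting the maximality of $r$. ∎

#### A.5.3 From Mixed Hessian to Matrix Rank

**Lemma 4.** *Let $\Phi_L$ be holomorphic functions that converge uniformly to $\Phi_\infty$ on a neighborhood of the origin in $\mathbb C^R\times\mathbb C^R$. Suppose that $\partial_x\partial_y\Phi_\infty(0,0)$ is invertible, and let $N_L\to\infty$ be positive numbers. Then there is $c>0$ such that, for all large $L$, some matrix of values $[\exp(N_L\Phi_L(x_i,y_j))]_{i,j}$ has rank at least $cN_L^R$.*

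*Proof.* After a linear change of the variable $y$, we may assume that $\partial_y\nabla_x\Phi_\infty(0,0)$ is the identity. Let $\Psi_L(x,y)=\Phi_L(x,y)-\Phi_L(x,0)$. Replacing $\Phi_L$ by $\Psi_L$ only rescales the rows of a matrix of values. Note that $\nabla_x\Psi_L(x,0)=0$.

Uniform convergence of holomorphic functions implies locally uniform convergence of their derivatives. So there is $\delta>0$ such that, for all large $L$ and all $|x|,|y|\le\delta$,

$$
\|\nabla_x^2\Psi_L\|\le\tfrac12,\qquad\|\partial_y\nabla_x\Psi_L-\mathrm{Id}\|\le\tfrac12
$$

in operator norm. Fix such an $L$, and write $\Psi=\Psi_L$ and $N=N_L$.

Let $|x|\le\delta/2$, and let $\bar x$ be its complex conjugate. The map $y\mapsto\bar x+y-\nabla_x\Psi(x,y)$ is $\frac12$-Lipschitz on the ball $|y|\le\delta$, and it sends $0$ to $\bar x$. It is therefore a contraction of this ball into itself. Its fixed point $y(x)$ satisfies $\nabla_x\Psi(x,y(x))=\bar x$.

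For $|x'|\le\delta/2$, Taylor's theorem now gives

$$
\begin{aligned}
\operatorname{Re}\big[\Psi(x',y(x))-\Psi(x,y(x))\big]&\le\operatorname{Re}\big[\bar x^\top(x'-x)\big]+\tfrac14|x'-x|^2\\
&=\tfrac12|x'|^2-\tfrac12|x|^2-\tfrac14|x'-x|^2.
\end{aligned}\tag{6}
$$

Choose $\Delta$, depending only on $R$, such that $\sum_{z\in\mathbb Z^{2R}\setminus\{0\}}e^{-\Delta^2|z|^2/4}<1$. Identify $\mathbb C^R$ with $\mathbb R^{2R}$. Let the $x_i$ be the points of the lattice $\Delta N^{-1/2}\mathbb Z^{2R}$ in the ball $|x|\le\delta/2$. For large $L$ there are at least $cN^R$ of them, where $c>0$ does not depend on $L$. Put $y_j=y(x_j)$ and

$$
K_{ij}=\exp\Big(N\big[\Psi(x_i,y_j)-\Psi(x_j,y_j)-\tfrac12|x_i|^2+\tfrac12|x_j|^2\big]\Big).
$$

The matrix $K$ is obtained from the matrix of values by rescaling rows and columns. Its diagonal entries equal $1$, and Equation (6) gives $|K_{ij}|\le e^{-N|x_i-x_j|^2/4}$. By the choice of $\Delta$, the matrix $K$ is strictly diagonally dominant, and hence invertible. ∎

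#### A.5.4 Concluding the Proof

Take the depth $l$, the weights, the vector $w$ and the input $X^*$ provided by Lemma 3. None of them depends on $L$.

For $L>l$, extend this network as follows. Let row $0$ of $W^{(l+1)}$ be $w$, with the other rows zero. Let all later layers be identities, and let $W^{(o)}$ read channel $0$. Then

$$
f_\theta=\prod_{v\in V}\varphi_v^{\,m_v},\qquad m=A^{L-l}\mathbf 1_T.
$$

Set $N_L=\lambda^{L-l}\langle p,\mathbf 1_T\rangle$. By Equation (2), $m/N_L\to p$.

Choose $R$ coordinates of $X_I$ and $R$ coordinates of $X_J$ that index an invertible submatrix of $H$. Let $x,y\in\mathbb C^R$ be the displacements of these coordinates from $X^*$, and freeze all other coordinates at $X^*$. On a fixed small neighborhood of the origin, the functions

$$
\psi_v(x,y)=\log\frac{\varphi_v(x,y)}{\varphi_v(0,0)}
$$

are holomorphic and bounded. Hence $\Phi_L=\sum_v(m_v/N_L)\psi_v$ converges uniformly to $\Phi_\infty=\sum_vp_v\psi_v$. The mixed Hessian of $\Phi_\infty$ at the origin is the chosen invertible submatrix of $H$.

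On this neighborhood, $f_\theta$ equals $\exp(N_L\Phi_L)$ times a non-zero constant. Lemmas 1 and 4 give, for all large $L$,

$$
\mathrm{sep}^*(I)\ \ge\ cN_L^R\ =\ c\,\big(\lambda^{-l}\langle p,\mathbf 1_T\rangle\big)^R\,\lambda^{RL}.
$$

Since $\mathrm{sep}^*(I)\ge1$ always holds, decreasing the constant covers the finitely many remaining depths. There are finitely many partitions and targets, so the constant can be chosen to depend only on $G$, $D_x$ and $D_h$. ∎
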